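\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Boundary control on a disk with radially-varying diffusivity:\\ backstepping and conjugate points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The backstepping designs published for reaction-diffusion equations on a disk assume a constant diffusivity and a radial reaction coefficient. This work considers a smooth radial diffusivity $\epsilon(r)$ satisfying the Herglotz condition $(r^2/\epsilon)'>0$, a smooth reaction coefficient with no symmetry, and Dirichlet actuation on the whole boundary. We prove that every reaction coefficient can be replaced by a constant damping, through an invertible Volterra transformation, if and only if the metric defined by $\epsilon$ has no conjugate points in the open disk. If there are conjugate points, radial reaction coefficients can still be removed, but a generic smooth one cannot be removed by any transformation of the form identity plus compact. The kernel equations are an infinite coupled system of singular hyperbolic equations. We solve them through a $\bar\partial$ problem in the spectral parameter, whose weight is subharmonic when the travel time across the disk does not increase with the angular momentum.
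\end{abstract}

\section{Introduction}

Backstepping kernels for reaction-diffusion equations on disks and balls are known explicitly when the coefficients are constant~\cite{nball}. Vazquez and Krstic~\cite{source} allowed the reaction coefficient on a disk to depend on the radius, for states with revolution symmetry. Their kernel equation is singular at the center, and they summed its successive approximations with the help of the Catalan numbers. The sphere was treated in~\cite{sphere}, and states without symmetry in~\cite{series}, where the reaction coefficient is an even analytic function of the radius. Other higher-dimensional designs use a product structure or an extension of the domain~\cite{meurer,extension}; see the survey~\cite{survey}. In the designs for disks and balls just cited, the diffusivity is constant and the angular modes are decoupled.

The aim stated in~\cite{source} is a theory for radially-varying coefficients without the symmetry assumption. On an interval, a variable diffusivity is removed by a change of variables~\cite{sk}. On a disk it defines a curved metric, and we show that this metric decides whether backstepping is possible. For a smooth radial diffusivity satisfying the Herglotz non-trapping condition, all smooth radial reaction coefficients can be removed. Under the same condition, \emph{all} smooth reaction coefficients can be removed exactly when there are no conjugate points in the open disk. The question here is exact equivalence with the target system. Stabilizability by itself has long been known by spectral methods~\cite{triggiani}.

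A reaction coefficient that depends on the angle couples all the modes, and there is one singular kernel equation for each pair of modes. Those that lower the angular frequency can be integrated outwards from the center. For the others, this procedure may diverge. We solve them with a Green function instead, and restore the Volterra property by adding a solution of the homogeneous equation. Finding that solution is a weighted $\bar\partial$ problem, and the Laplacian of the weight turns out to be a difference of two travel times. When this difference has the wrong sign, the same computation yields an obstruction.

Several of the tools are classical. Iterating an inverse of the commutator is Friedrichs' method~\cite{friedrichs}, and multidimensional transformation operators that are triangular along a fixed direction go back to Faddeev~\cite{faddeev}. We describe supports by spaces of entire functions, following de Branges~\cite{debranges}, and use $\bar\partial$ estimates for interpolation as in~\cite{boc}. Conjugate points play a similar role for the geodesic ray transform. Holomorphic integrating factors exist on simple surfaces~\cite{su,bp}, whereas conjugate points destroy stability~\cite{msu}. Those results are not used here.

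The paper is organized as follows. Section~\ref{sec-plant} presents the plant and the main results. Section~\ref{sec-design} derives the control law from the kernel equations, which are solved in Section~\ref{sec-wp}. Section~\ref{sec-no} proves the nonexistence statements, and Section~\ref{sec-conc} contains closing remarks.

\section{Reaction-diffusion system with radial diffusivity}\label{sec-plant}

On the disk $\DD_R$ of radius $R$, consider
\begin{align}
u_t&=\epsilon(r)\Big(u_{rr}+\frac{u_r}{r}+\frac{u_{\theta\theta}}{r^2}\Big)+\lambda(r,\theta)u,\label{plant}\\
u(t,R,\theta)&=U(t,\theta).\label{plantbc}
\end{align}
Throughout, $\epsilon>0$ and $\lambda$ are real and belong to $C^\infty(\overline{\DD_R})$, and $\epsilon$ is radial. A plant with diffusion term $\nabla\cdot(\epsilon\nabla u)$ takes this form in the variable $\sqrt\epsilon\,u$. For $c\in\RR$, the target system is
\begin{equation}\label{target}
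w_t=\epsilon(r)\Delta w-cw,\qquad w(t,R,\theta)=0.
\end{equation}

Write $A=-\epsilon\Delta$, and give $L^2=L^2(\DD_R)$ the measure $r\,dr\,d\theta/(2\pi\epsilon)$. Let $X=\{u\in L^2:Au\in L^2\}$, with the graph norm. The trace $\gamma:X\to H^{-1/2}(\partial\DD_R)$ is continuous, and its null space is $H^2\cap H^1_0$~\cite{lm}.

A \emph{backstepping transformation} for $(\lambda,c)$ is an invertible operator $T=I-K$ on $L^2$, with $K$ compact, such that $TX=X$ and
\begin{equation}\label{intertwine}
T(A-\lambda)u=(A+c)Tu,\qquad u\in X.
\end{equation}
An operator is \emph{Volterra} if, for every $r$, it maps functions vanishing on $\DD_r$ to functions vanishing on $\DD_r$. For constant $\epsilon$ and radial $\lambda$, the result of~\cite{source} provides such a transformation on the subspace of radial functions.

The operator $\epsilon\Delta$ is the Laplacian of the metric $(dr^2+r^2d\theta^2)/\epsilon$. The Herglotz condition is
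\begin{equation}\label{herglotz}
\frac{d}{dr}\frac{r^2}{\epsilon(r)}>0,\qquad 0<r\le R.
\end{equation}
Under \eqref{herglotz}, a geodesic with angular momentum $p\in[0,R/\sqrt{\epsilon(R)})$ turns at the radius $r_p$ defined by $r_p^2=p^2\epsilon(r_p)$. It crosses the disk in the \emph{travel time}
\begin{equation}\label{tau}
\tau(p)=2\int_{r_p}^R\frac{r\,dr}{\sqrt{\epsilon(r)\,(r^2-p^2\epsilon(r))}}.
\end{equation}
We set $\tau(p)=0$ for larger $p$. The main result is the following.

\begin{thm}\label{th-main}
Assume \eqref{herglotz}. The following are equivalent.
\begin{enumerate}[(i)]
\item No geodesic has a pair of conjugate points in the open disk.
\item The travel time $\tau$ is nonincreasing.
\item For every real $\lambda\in C^\infty(\overline{\DD_R})$ and every $c\in\RR$, there is a Volterra backstepping transformation.
\end{enumerate}
If these conditions fail, then the coefficients $\lambda$ that admit a backstepping transformation for some $c$, Volterra or not, form a meagre subset of $C^\infty(\overline{\DD_R};\RR)$.
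\end{thm}

Radial reaction coefficients are not affected by conjugate points, but they are affected by trapping.

\begin{thm}\label{th-radial}
\begin{enumerate}[(a)]
\item If \eqref{herglotz} holds and $\lambda$ is radial, there is a Volterra backstepping transformation for every $c$.
\item If $(r^2/\epsilon)'<0$ somewhere and $\lambda$ is a constant different from $-c$, there is no backstepping transformation.
\end{enumerate}
\end{thm}

\begin{thm}\label{th-stab}
Assume \eqref{herglotz}, and assume that $\tau$ is nonincreasing or $\lambda$ is radial. For each $c>0$ there is a bounded operator $\mathcal K:L^2(\DD_R)\to L^2(\partial\DD_R)$ such that \eqref{plant}--\eqref{plantbc} with $U=\mathcal Ku$ is similar to \eqref{target}. In particular, the closed loop generates an analytic semigroup on $L^2$, and for some $C>0$,
\[
\|u(t,\cdot)\|_{L^2}\le C\ee^{-ct}\|u(0,\cdot)\|_{L^2}.
\]
\end{thm}

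For example, if $\Delta\log\epsilon\le0$, then \eqref{herglotz} holds and the curvature is nonpositive, so (i) holds. For $\epsilon=1+r^2$, condition \eqref{herglotz} holds for every $R$, and
\[
\tau(p)=2\sqrt{1+R^2}\,\frac{s}{\cosh s},\qquad \cosh s=\sqrt{(1-p^2)(1+R^2)}.
\]
With this diffusivity, every $\lambda$ can be removed if and only if $R\operatorname{arcsinh}R\le\sqrt{1+R^2}$, that is, $R\le1.5088\ldots$

\section{Control law design and closed-loop stability}\label{sec-design}

\subsection{Radial variables and conjugate points}

Put $x=\log(r/R)\le0$, $W(x)=r^2/\epsilon(r)$ and $H=L^2((-\infty,0),W\,dx)$. On the modes $\ee^{\pm\ii\nu\theta}$, the operator $A$ acts in $H$ as $A_\nu=W^{-1}(\nu^2-\partial_x^2)$. An equation $(A_\nu-z)\kappa=f$ always means that $(A-z)(\kappa\ee^{\ii\nu\theta})=f\ee^{\ii\nu\theta}$ in distributions on the whole disk, center included.

We write $\jb z=(1+|z|^2)^{1/2}$. Until Section~\ref{sec-no}, we assume \eqref{herglotz}, and the constants in $\lesssim$ and $\approx$ depend only on $\epsilon$ and $R$. Thus
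\begin{equation}\label{Wprop}
W\approx W'\approx\ee^{2x},\qquad |W''|\lesssim W.
\end{equation}

A geodesic with $p>0$ is given by $\theta=\theta_0\pm\vartheta(x,p)$, where
\[
\vartheta(x,p)=\int_{x_p}^x\frac{p\,dy}{\sqrt{W(y)-p^2}},\qquad W(x_p)=p^2.
\]

\begin{lemma}\label{lem-conj}
The function $\partial_p\vartheta(\cdot,p)$ has a zero in $(x_p,0)$ if and only if $\tau'(p)>0$. Conditions (i) and (ii) of Theorem~\ref{th-main} are equivalent.
\end{lemma}

\begin{proof}
Differentiating $\tau/2=\int_{x_p}^0\sqrt{W-p^2}\,dx+p\,\vartheta(0,p)$ gives $\tau'=2p\,\partial_p\vartheta(0,p)$. Also $\partial_x\partial_p\vartheta=W(W-p^2)^{-3/2}>0$, and hence $\partial_p\vartheta\to-\infty$ as $x\downarrow x_p$. This proves the first claim.

Varying $p$ produces the normal Jacobi field $\sqrt{W-p^2}\,\partial_p\vartheta$, which is even about the turning point and nonzero there. If it has an interior zero, it has two, and they are conjugate. If it has none, Sturm's separation theorem excludes conjugate pairs. Finally, an interior conjugate pair on a diameter persists on nearby geodesics.
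\end{proof}

\subsection{Transformation and kernel equations}

For an integer $\nu\ge0$ and $z\in\CC$, let $\varphi_\nu(x,z)$ be the solution of
\begin{equation}\label{ode}
f''=Q_\nu f,\qquad Q_\nu=\nu^2-zW(x),
\end{equation}
with $\varphi_\nu\sim(1+\nu)^{-1/2}\ee^{\nu x}$ as $x\to-\infty$. It is entire in $z$. The functions $Z_k(z)=\varphi_{|k|}(\cdot,z)\ee^{\ii k\theta}$ solve $(A-z)Z_k=0$ on the disk. We construct the inverse transformation $u=w+Lw$ first.

\begin{prop}\label{prop-kernel}
Assume \eqref{herglotz}, and assume that $\tau$ is nonincreasing or $\lambda$ is radial. For each $c\in\RR$ there are a compact Volterra operator $L$ and a bounded operator $G:L^2\to L^2(\partial\DD_R)$ such that, for all $k\in\mathbb Z$ and $z\in\CC$,
\begin{equation}\label{weak}
(A-\lambda-c-z)(I+L)Z_k(z)=0,\qquad \gamma LZ_k(z)=GZ_k(z).
\end{equation}
\end{prop}

This is proved in Section~\ref{sec-wp}. Averaging with the complex conjugate operators, we may take $L$ and $G$ real.

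Let $\lambda_n(x)$ be the Fourier coefficients of $\lambda+c$. Write the block of $L$ from mode $k$ to mode $n$ as
\[
L_{nk}f(x)=\int_{-\infty}^xL_{nk}(x,y)f(y)W(y)\,dy.
\]
With $\mu=|n|$ and $\nu=|k|$, the first identity in \eqref{weak} reads
\begin{equation}\label{kernel}
(A_\mu-z)L_{nk}\varphi_\nu(z)=\Big(\lambda_{n-k}+\sum_l\lambda_{n-l}L_{lk}\Big)\varphi_\nu(z).
\end{equation}
This is the weak form of the singular hyperbolic system
\[
\epsilon(r)\Big(\partial_r^2+\frac{\partial_r}{r}-\frac{n^2}{r^2}\Big)L_{nk}
-\epsilon(\rho)\Big(\partial_\rho^2+\frac{\partial_\rho}{\rho}-\frac{k^2}{\rho^2}\Big)L_{nk}
=-\sum_l\lambda_{n-l}L_{lk}
\]
in $0<\rho<r<R$, where $\rho=R\ee^y$, together with its conditions at $\rho=r$ and $\rho=0$. We work only with \eqref{kernel}.

\subsection{Invertibility and the feedback law}

\begin{lemma}\label{lem-inv}
For $L$ and $G$ as in Proposition~\ref{prop-kernel}, $T=(I+L)^{-1}$ exists and is a Volterra backstepping transformation. Moreover, $\gamma L=G$ on $X$.
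\end{lemma}

\begin{proof}
Invertibility is a case of Ringrose's theorem~\cite{ringrose}. Since $L$ is compact, its compression to any sufficiently thin annulus or small central disk has norm less than one. For a fine partition of $[0,R]$, the operator $I+L$ is then block triangular with invertible diagonal blocks. The partition can contain any given radius, so $T$ is Volterra. Also $I-T=LT$ is compact.

The space $X$ is the direct sum of $H^2\cap H_0^1$ and the harmonic functions in $L^2$. The span of the $Z_k(z)$ contains the Dirichlet eigenfunctions and the harmonic polynomials, so it is dense in $X$. Hence \eqref{weak} shows that $I+L$ maps $X$ continuously into $X$, that $(A-\lambda)(I+L)=(I+L)(A+c)$ on $X$, and that $\gamma L=G$ on $X$.

It remains to show $(I+L)X=X$. Fix $z\notin\RR$, and let $\mathcal N$ and $\mathcal N_0$ be the null spaces of $A-\lambda-z$ and $A+c-z$ in $X$. With $A_D$ the Dirichlet realization of $A$, the operator $P=I-(A_D+c-z)^{-1}(\lambda+c)$ maps $\mathcal N$ injectively into $\mathcal N_0$. Thus $P(I+L)$ is an injective compact perturbation of the identity on the closed subspace $\mathcal N_0\subset L^2$. It is therefore onto, and $(I+L)\mathcal N_0=\mathcal N$. Given $u\in X$, choose $w\in X$ with $(A+c-z)w=T(A-\lambda-z)u$. Then $u-(I+L)w\in\mathcal N$, so $u\in(I+L)X$.
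\end{proof}

This gives (ii)$\Rightarrow$(iii) in Theorem~\ref{th-main}, and Theorem~\ref{th-radial}(a). If $u=(I+L)w\in X$, then $\gamma u=\gamma w+Gw$. Therefore the feedback law
\begin{equation}
U=\mathcal Ku,\qquad\mathcal K=GT,
\end{equation}
is equivalent to $\gamma w=0$. The closed-loop generator is $-T^{-1}(A_D+c)T$, which proves Theorem~\ref{th-stab}.

\section{Solvability of the kernel PDEs}\label{sec-wp}

\subsection{Uniform estimates for the radial equation}

Take square roots with nonnegative real part, and define
\begin{gather*}
S_\nu(x,z)=\nu x+\int_{-\infty}^x\big(\re\sqrt{Q_\nu}-\nu\big)\,dy,\qquad
\omega_\nu=|Q_\nu|^{1/2}+(1+\nu)^{2/3},\\
g_\nu=\ee^{|x|/4}\omega_\nu^{-1/2},\qquad
[f]_x=\omega_\nu^{1/2}|f(x)|+\omega_\nu^{-1/2}|f'(x)|.
\end{gather*}
We will repeatedly use the fact that
\begin{equation}\label{mono}
S_\nu\ \text{ and }\ S_\mu-S_\nu\quad(\mu\ge\nu)\quad\text{are nondecreasing in }x.
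\end{equation}
The next lemma is a form of the Liouville--Green approximation~\cite{olver} that is uniform in all parameters.

\begin{lemma}\label{lem-wkb}
For integers $\nu\ge0$, $z\in\CC$ and $x,y\le0$:
\begin{enumerate}[(a)]
\item $[\varphi_\nu]_x\approx\ee^{S_\nu(x,z)}$.
\item Every solution of \eqref{ode} satisfies $[f]_x\lesssim\ee^{|S_\nu(x,z)-S_\nu(y,z)|+|x-y|/4}[f]_y$.
\item $\|g_\nu(\cdot,z)\|_H^2\lesssim(1+\nu+|z|^{1/2})^{-1}$ and $g_\nu(0,z)^2\lesssim\jb z^{-1/3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first bound in (c), integrate in the variable $W$, using \eqref{Wprop} and $|Q_\nu|\ge|\nu^2-|z|W|$. For the second, consider separately $|z|W(0)\ge2\nu^2$ and $|z|W(0)<2\nu^2$.

For (a) and (b), assume $\im z\ge0$ and drop the index $\nu$. Let $q_0=B(1+\nu)^{4/3}$, with $B$ a large fixed constant. We define an interval $J$ outside which $|Q|\ge q_0$.

If $\nu^2\ge2q_0$, let $J=\{|Q|\le q_0\}$. There $|Q'|\approx\nu^2$, and $Q$ moves along a straight line, so $|J|\lesssim\nu^{-2/3}$. Also $\omega\approx\nu^{2/3}$ on $J$. Hence $[f]_x$ and $\ee^S$ change by bounded factors across $J$.

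If $\nu^2<2q_0$, then $\nu$ is bounded, and we let $J=\{|z|W\le3q_0\}$. On $J$ we have $\omega\approx1$, $S=\nu x+O(1)$ and $\int_J|z|W\lesssim1$. Comparison with $f''=\nu^2f$ and Gronwall's inequality give (b) on $J$. The Volterra equation for $\ee^{-\nu x}\varphi$ gives (a) where $|z|W$ is small, and the rest of $J$ has bounded length.

Outside $J$, put $Y_0=Q^{1/4}f$ and
\[
Y_1=Q^{-1/2}Y_0'=Q^{-1/4}f'+\tfrac14Q'Q^{-3/2}Y_0.
\]
Since $|Q''|\lesssim|Q'|\lesssim\nu^2+|Q|$, the last coefficient is $O(B^{-1/2})$. Thus $|Y_0|+|Y_1|\approx[f]_x$. Moreover,
\[
(Y_0\pm Y_1)'=\pm\sqrt Q\,(Y_0\pm Y_1)\pm eY_0,\qquad e=-Q^{-1/4}(Q^{-1/4})'',
\]
and
\[
\int_{J^c}|e|\,dx\lesssim\int_{J^c}\big(|Q|^{-3/2}+\nu^2|Q|^{-5/2}\big)|dQ|\lesssim1.
\]
Gronwall's inequality now gives (b).

For the lower bound, note that if $y<x$, then $Q(y)$ is a convex combination of $\nu^2$ and $Q(x)$. Therefore
\begin{equation}\label{cone}
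\varphi'\bar\varphi(x)=\int_{-\infty}^x\big(|\varphi'|^2+Q|\varphi|^2\big)dy=a_1+a_2Q(x),\qquad a_1,a_2\ge0.
\end{equation}
It follows that $\re(\varphi'\bar\varphi/\sqrt Q)\ge0$. For $f=\varphi$ and $B$ large, this gives $|Y_0+Y_1|\approx|Y_0|+|Y_1|$. Hence $(\log|Y_0+Y_1|)'=S'+O(|e|)$ on each of the at most two components of $J^c$. Together with the normalization at $-\infty$ and the estimates on $J$, this proves (a).
\end{proof}

\subsection{Volterra kernels as entire functions}

Fix $\nu$ and $x$. For $\im z\ge0$ and $E\in\RR$, set
\begin{equation}\label{MD}
\begin{gathered}
M(z)=\ee^{\ii\pi/4}\big(zW(x)-\nu^2+\ii(1+\nu)^{4/3}\big)^{1/2},\\
D(z)=\varphi_\nu'(x,z)-M(z)\varphi_\nu(x,z),\qquad
\sigma(E)=\frac{\im M(E)}{\pi|D(E)|^2}.
\end{gathered}
\end{equation}
We have $|M|\approx\omega_\nu$ and $\arg M\in[\pi/4,3\pi/4]$, while $\im(\varphi_\nu'\bar\varphi_\nu)\le0$ by \eqref{cone}. Lemma~\ref{lem-wkb}(a) then gives
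\begin{equation}\label{Dsize}
|D|\approx\omega_\nu^{1/2}\ee^{S_\nu},\qquad\sigma\approx\ee^{-2S_\nu}.
\end{equation}

\begin{lemma}\label{lem-pw}
The map $f\mapsto\hat f(z)=\int_{-\infty}^xf\,\varphi_\nu(\cdot,z)W\,dy$ is an isometry from $L^2((-\infty,x),W\,dy)$ into $L^2(\RR,\sigma\,dE)$. Its range consists of the entire functions $\Theta$ for which $\Theta(z)\ee^{-S_\nu(x,z)}$ is polynomially bounded on $\CC$ and square integrable on $\RR$.
\end{lemma}

\begin{proof}
We use de Branges' reproducing kernel argument. Omit $\nu$, and evaluate $\varphi$ and $\varphi'$ at $x$. Let
\[
\Pi(z,\zeta)=\int_{-\infty}^x\varphi(y,z)\varphi(y,\zeta)W\,dy=\frac{\varphi'(\zeta)\varphi(z)-\varphi(\zeta)\varphi'(z)}{z-\zeta}.
\]
On the real axis,
\begin{equation}\label{sigmaid}
2\pi\ii\sigma\varphi=1/D-1/\bar D,\qquad2\pi\ii\sigma\varphi'=M/D-\bar M/\bar D.
\end{equation}
Consequently, for $\zeta\notin\RR$,
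\[
2\pi\ii\,\Pi(E,\zeta)\sigma(E)=\frac1{E-\zeta}\left(\frac{\varphi'(\zeta)-M\varphi(\zeta)}{D}-\frac{\varphi'(\zeta)-\bar M\varphi(\zeta)}{\bar D}\right).
\]
Multiply by a function $\Theta$ as in the statement. The two terms extend to the upper and lower half-planes, respectively, with a possible pole only at $\zeta$. By \eqref{Dsize} they grow at most polynomially and are integrable on $\RR$. Cauchy's formula for the Hardy class $H^1$ therefore applies, and gives
\begin{equation}\label{repro}
\int_\RR\Theta(E)\Pi(E,\zeta)\sigma(E)\,dE=\Theta(\zeta).
\end{equation}
Taking $\Theta=\Pi(\cdot,\zeta')$ proves the isometry on the span of the functions $\varphi(\cdot,\zeta)$. This span is dense, since its closure contains the Dirichlet eigenfunctions of $(-\infty,x)$. Each $\hat f\ee^{-S}$ is bounded, by Lemma~\ref{lem-wkb}. Conversely, if $f$ is the image of $\Theta$ under the adjoint of the isometry, then \eqref{repro} says that $\hat f=\Theta$.
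\end{proof}

Let $\VV$ be the space of Hilbert--Schmidt operators on $H$ whose kernels vanish for $y>x$. Applying the lemma for each $x$, we find
\begin{equation}\label{HS}
\|F\|_\VV^2\approx\int_\RR\big\|\ee^{-S_\nu(\cdot,E)}F\varphi_\nu(E)\big\|_H^2\,dE.
\end{equation}

We also need two Green operators. Take $x=0$ and the index $\mu$ in \eqref{MD}, and call the resulting density $\sigma_\mu$. Let $\psi$ solve $\psi''=Q_\mu\psi$ with $\psi(0)=1$ and $\psi'(0)=M$. For $\im z\ge0$, let $R^+(z)$ be the operator on $H$ with kernel
\[
R^+(x,y,z)=\varphi_\mu(\min(x,y),z)\,\psi(\max(x,y),z)/D(z).
\]
For $\im z\le0$, put $R^-(x,y,z)=\overline{R^+(x,y,\bar z)}$. For nonreal $z$, the function $R^\pm f$ differs from the Dirichlet solution by a multiple of $\varphi_\mu$, so $(A_\mu-z)R^\pm f=f$. Lemma~\ref{lem-wkb}, \eqref{Dsize} and \eqref{sigmaid} give
\begin{align}
|R^\pm(x,y,z)|&\lesssim g_\mu(x,z)g_\mu(y,z)\,\ee^{-|S_\mu(x,z)-S_\mu(y,z)|},\label{green}\\
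\big(R^+(E)-R^-(E)\big)f&=2\pi\ii\,\sigma_\mu(E)\,\big(f,\varphi_\mu(E)\big)_H\,\varphi_\mu(E).\label{jump}
\end{align}

\subsection{The travel time and a jump problem}

Let $m=\mu-\nu\ge1$, and define
\[
\Phi(z)=S_\nu(0,z)-S_\mu(0,z),\qquad\ell(z)=\tfrac1{20}m^{-2/5}\jb z^{7/10}.
\]

\begin{lemma}\label{lem-sub}
The oscillation of $\Phi$ on $\{\zeta:|\zeta-z|\le10\ell(z)\}$ is bounded uniformly in $z,\mu,\nu$. If $\tau$ is nonincreasing, then $\Phi$ is subharmonic on $\CC$.
\end{lemma}

\begin{proof}
The function $z\mapsto\re\sqrt{n^2-zW}$ is continuous, and harmonic off $\RR$. Its normal derivative jumps by $W(EW-n^2)^{-1/2}$ where $EW>n^2$. Integrating in $x$, we find that $\Delta_zS_n(0,\cdot)$ is the measure on $E>0$ with density
\begin{equation}\label{riesz}
\frac{\tau(n/\sqrt E)}{2\sqrt E}.
\end{equation}
Thus $\Delta\Phi\ge0$ if $\tau$ is nonincreasing.

For $0\le s\le2/5$, integration in the variable $W$ gives
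\[
\int_{-\infty}^0W|Q_n|^{-1/2-s}dx\lesssim(n+|z|^{1/2})^{-1-2s}.
\]
The case $s=0$ shows that $|\nabla_zS_n|\lesssim|z|^{-1/2}$ off $\RR$, which settles the claim for bounded $z$. Next,
\[
|Q_\nu^{-1/2}-Q_\mu^{-1/2}|\lesssim(m\mu)^{2/5}\big(|Q_\nu|^{-9/10}+|Q_\mu|^{-9/10}\big).
\]
If $\nu+|z|^{1/2}\ge\mu/2$, the case $s=2/5$ gives $|\nabla\Phi|\lesssim m^{2/5}|z|^{-7/10}$. Otherwise $m>|z|^{1/2}$, and the same bound follows from $s=0$.
\end{proof}

We use H\"ormander's estimate in the following form~\cite[Theorem 4.2.6]{hormander}. If $\phi$ is subharmonic on $\CC$ and $\alpha>0$, then $\bar\partial s=f$ has a solution with
\begin{equation}\label{horm}
\alpha\int_\CC|s|^2\ee^{-\phi}\jb z^{-2\alpha}\le\int_\CC|f|^2\ee^{-\phi}\jb z^{4-2\alpha},
\end{equation}
whenever the right side is finite. The solution of least norm depends linearly on $f$.

\begin{lemma}\label{lem-dbar}
Assume that $\tau$ is nonincreasing, and let $h$ be a function on $\RR$ for which the right side of \eqref{dbar} is finite. There is a function $v$, holomorphic off $\RR$ and linear in $h$, which is locally a Cauchy integral of $h$ plus a holomorphic function. Its boundary values satisfy $v^+-v^-=h$, and
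\begin{equation}\label{dbar}
\int_\RR\frac{|v^\pm|^2\ee^{-2\Phi}}{\jb E^{1/3}}\,dE+\int_\CC\frac{|v|^2\ee^{-2\Phi}}{\jb z^{1/3}\ell(z)}
\lesssim m^{1/2}\int_\RR\frac{|h|^2\ee^{-2\Phi}}{\jb E^{1/100}}\,dE.
\end{equation}
\end{lemma}

\begin{proof}
Partition $\RR$ into intervals $I_j=[E_j,E_j+\ell_j)$, with $\ell_j=\ell(E_j)$. Let $h_j=h\mathbf 1_{I_j}$, and let
\[
\mathcal Ch_j(z)=\frac1{2\pi\ii}\int\frac{h_j(E)}{E-z}\,dE.
\]
Choose cutoffs $\chi_j$ equal to one for $|z-E_j|\le5\ell_j$, zero for $|z-E_j|\ge6\ell_j$, and with $|\nabla\chi_j|\lesssim1/\ell_j$. Then $f_j=(\bar\partial\chi_j)\mathcal Ch_j$ satisfies $|f_j|\lesssim\ell_j^{-3/2}\|h_j\|_2$.

Let $\alpha=1/200$ and $\ee^{-\phi}=\ee^{-2\Phi}\jb z^{2\alpha-1/3}/\ell(z)$. By Lemma~\ref{lem-sub}, $\phi$ is subharmonic and has bounded oscillation on the support of $\chi_j$. Apply \eqref{horm} in the variable $(z-E_j)/\ell_j$. Since $\jb{(z-E_j)/\ell_j}\lesssim m^{2/5}\jb z\jb{E_j}$, we obtain $s_j$ with $\bar\partial s_j=f_j$ and
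\begin{equation}\label{piece}
\int_\CC\frac{|s_j|^2\ee^{-2\Phi}}{\jb z^{1/3}\ell(z)}\lesssim m^{4\alpha/5}\jb{E_j}^{4\alpha-1/3}\|h_j\ee^{-\Phi}\|_2^2.
\end{equation}

The function $v_j=\chi_j\mathcal Ch_j-s_j$ is holomorphic off $\overline{I_j}$ and has jump $h_j$. We claim that both integrals on the left of \eqref{dbar}, for $v_j$, are bounded by the right side of \eqref{piece}. The $L^2$ norm of $\mathcal Ch_j$ on any horizontal line is at most $\|h_j\|_2$, which gives the claim for the area integral. For the line integral, apply also the mean value inequality on disks of center $E$ and radius $\ell(E)$: to $s_j$ if $|E-E_j|\le3\ell_j$, and to $v_j$ otherwise.

Finally, $4\alpha-\frac13+\frac1{100}-\frac7{10}<-1$, so
\[
\sum_j\jb{E_j}^{4\alpha-1/3+1/100}\lesssim\int_\RR\jb E^{4\alpha-1/3+1/100}\frac{dE}{\ell(E)}\lesssim m^{2/5}.
\]
By the triangle and Cauchy--Schwarz inequalities, $v=\sum v_j$ converges in both norms and satisfies \eqref{dbar}. On any bounded set the tail of the series is holomorphic.
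\end{proof}

\subsection{From the kernel PDEs to integral equations}

We can now invert the left side of \eqref{kernel}, with bounds that are uniform in both modes.

\begin{prop}\label{prop-gamma}
Assume that $\mu\le\nu$ or that $\tau$ is nonincreasing. There is a linear map assigning to $a\in L^\infty(-\infty,0)$ and $F\in\VV$ an operator $N=\Gamma_{\mu\nu}[a+F]\in\VV$ such that
\begin{equation}\label{Geq}
(A_\mu-z)N\varphi_\nu(z)=(a+F)\varphi_\nu(z),\qquad z\in\CC.
\end{equation}
The value of $N\varphi_\nu(z)$ at $x=0$ is given by a kernel $N(0,\cdot)\in H$, and
\begin{equation}\label{Gest}
(1+\mu+\nu)^{1/6}\|N\|_\VV+\|N(0,\cdot)\|_H\lesssim\jb{\mu-\nu}^{1/4}\|a\|_\infty+\|F\|_\VV.
\end{equation}
The map $F\mapsto\Gamma_{\mu\nu}[F]$ is compact on $\VV$.
\end{prop}

\begin{proof}
Let $f(z)=(a+F)\varphi_\nu(z)$ and $b(z)=\|\ee^{-S_\nu}f(z)\|_H$. By Lemma~\ref{lem-wkb} and \eqref{mono},
\begin{equation}\label{b}
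b(z)\lesssim(\|a\|_\infty+\|F\|_\VV)(1+\nu+|z|^{1/2})^{-1/2}.
\end{equation}
We construct a solution $\kappa(x,z)$ of $(A_\mu-z)\kappa=f$ that is entire in $z$ and satisfies
\begin{equation}\label{kappa}
|\kappa(x,z)|\ee^{-S_\nu(x,z)}\lesssim g_\mu(x,z)\,q(z),
\end{equation}
where
\begin{equation}\label{q}
\int_\RR q^2\jb E^{-1/3}dE\lesssim\jb{\mu-\nu}^{1/2}\|a\|_\infty^2+\|F\|_\VV^2.
\end{equation}

\emph{The case $\mu\le\nu$.} Let $\kappa=\int_{-\infty}^xC(x,y,z)f(y,z)W\,dy$, where $C_{xx}=Q_\mu C$, with $C=0$ and $C_x=-1$ at $x=y$. Lemma~\ref{lem-wkb}(b) and \eqref{mono} give
\[
|C|\lesssim g_\mu(x,z)g_\mu(y,z)\ee^{S_\nu(x,z)-S_\nu(y,z)}.
\]
So $\kappa$ is entire, and \eqref{kappa} holds with $q=\|g_\mu\|_Hb$. The bound \eqref{q} follows from \eqref{b}. Since $\kappa$ differs from $R^\pm f$ by a multiple of $\varphi_\mu$, it solves the equation across the center.

\emph{The case $\mu>\nu$.} By \eqref{green} and \eqref{mono}, $R^\pm f$ satisfies \eqref{kappa} with $q=\|g_\mu\|_Hb$. By \eqref{jump}, it has a jump $h\varphi_\mu$ across $\RR$, where
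\[
|h|\ee^{-\Phi}\lesssim\|g_\mu\|_H\,b.
\]
Estimating the contribution of $a$ by \eqref{b} and that of $F$ by \eqref{HS}, we get
\[
\int_\RR|h|^2\ee^{-2\Phi}\jb E^{-1/100}dE\lesssim\|a\|_\infty^2+\mu^{-1}\|F\|_\VV^2.
\]
Take $v$ from Lemma~\ref{lem-dbar}, and set
\[
\kappa=R^\pm f-v\varphi_\mu\qquad(\pm\im z>0).
\]
The jumps cancel, so $\bar\partial_z\kappa=0$ in distributions and $\kappa$ is entire. By \eqref{mono}, we have \eqref{kappa} with $q=\|g_\mu\|_Hb+|v|\ee^{-\Phi}$. Then \eqref{q} follows from \eqref{dbar} and $m\le\mu$.

\emph{Recovering the kernel.} Fix $x$. The function $\kappa\ee^{-S_\nu}$ is square integrable on $\RR$, by \eqref{kappa} and \eqref{q}. It is also polynomially bounded on $\CC$. In the second case this follows from the area estimate in \eqref{dbar} and the mean value inequality, since $S_\nu(x,\cdot)$ has bounded oscillation on unit disks. Lemma~\ref{lem-pw} therefore provides $N(x,\cdot)$, supported in $y\le x$, with transform $\kappa(x,\cdot)$. It is weakly measurable in $x$, and
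\[
\|N\|_\VV^2\lesssim\int_\RR\frac{q^2\,dE}{1+\mu+|E|^{1/2}},\qquad
\|N(0,\cdot)\|_H^2\lesssim\int_\RR\frac{q^2\,dE}{\jb E^{1/3}}.
\]
If $\mu>\nu$, we obtain \eqref{Gest} from \eqref{q} and $\mu+|E|^{1/2}\gtrsim\mu^{1/3}\jb E^{1/3}$. If $\mu\le\nu$, the first integral is at most a constant times
\[
\int_\RR\jb E^{-1}b^2\,dE\lesssim(1+\nu)^{-1/3}(\|a\|_\infty+\|F\|_\VV)^2,
\]
and \eqref{Gest} follows again. Equation \eqref{Geq} extends to real $z$ by continuity.

\emph{Compactness.} Let $a=0$ and $\|F\|_\VV\le1$. By \eqref{kappa} and \eqref{q}, the part of the norm \eqref{HS} of $N$ outside a large compact rectangle in $(x,E)$ is uniformly small. The functions $\kappa(\cdot,z)=N\varphi_\nu(z)$ are bounded in $H$, locally uniformly in $z$. By the equation they are bounded in $H^2$ on bounded intervals. Being holomorphic in $z$, they form a precompact family on the rectangle.
\end{proof}

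Writing $\Gamma_{nk}=\Gamma_{|n||k|}$, we see that \eqref{kernel} holds whenever
\begin{equation}\label{inteq}
L_{nk}=\Gamma_{nk}\Big[\lambda_{n-k}+\sum_l\lambda_{n-l}L_{lk}\Big].
\end{equation}
Different columns $k$ are not coupled. If $\lambda$ is radial, we take $L_{nk}=0$ for $n\ne k$. Only $\Gamma_{kk}$ is then needed, so no condition on $\tau$ is used.

\subsection{Successive approximations for the high modes}

The sequence $\Lambda_n=\|\lambda_n\|_\infty$ decreases rapidly. Let $C$ be the constant in \eqref{Gest}, and choose $k_0$ such that $C(1+k_0)^{-1/6}\|\Lambda\|_{\ell^1}\le1/2$. For $|k|\ge k_0$, define
\[
L^0_{nk}=\Gamma_{nk}[\lambda_{n-k}],\qquad L^{j+1}_{nk}=\Gamma_{nk}\Big[\sum_l\lambda_{n-l}L^j_{lk}\Big].
\]
By induction,
\[
(1+|k|)^{1/6}\|L^j_{nk}\|_\VV+\|L^j_{nk}(0,\cdot)\|_H\le\alpha^j_{n-k},
\]
where $\alpha^0_n=C\jb n^{1/4}\Lambda_n$ and $\alpha^{j+1}=C(1+k_0)^{-1/6}\Lambda*\alpha^j$. Since $\|\alpha^j\|_{\ell^1}\le2^{-j}\|\alpha^0\|_{\ell^1}$, the series $L_{nk}=\sum_jL^j_{nk}$ converges and solves \eqref{inteq}. With $\alpha=\sum_j\alpha^j\in\ell^1$,
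\begin{equation}\label{high}
(1+|k|)^{1/6}\|L_{nk}\|_\VV+\|L_{nk}(0,\cdot)\|_H\le\alpha_{n-k},\qquad|k|\ge k_0.
\end{equation}

\subsection{The remaining modes}

Fix $|k|<k_0$ and let $\nu=|k|$. Identify a column $(L_{nk})_n$ with the kernel $\sum_nL_{nk}(x,y)\ee^{\ii n\theta}$ in the Hilbert sum $\VV^\infty=\bigoplus_n\VV$. Multiplication by $\tilde\lambda=\lambda+c$ is bounded on this space. The operator $\Gamma=\bigoplus_n\Gamma_{nk}$ is compact, since its blocks are compact and their norms tend to zero. The column $L^0=(\Gamma_{nk}[\lambda_{n-k}])_n$ belongs to $\VV^\infty$.

Let $\mathcal M$ be the space of $N\in\VV^\infty$ with the following two properties. First, there is $N^\sharp\in\VV^\infty$ with $(A-z)N\varphi_\nu(z)=N^\sharp\varphi_\nu(z)$ for all $z$. Second, $\gamma N\varphi_\nu(z)$ is given by a square integrable kernel $N(0,\theta,y)$. For $F\in\VV^\infty$ and $N\in\mathcal M$, the column $L^0+\Gamma F+N$ solves \eqref{kernel} provided
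\begin{equation}\label{low}
(I-\tilde\lambda\Gamma)F+(N^\sharp-\tilde\lambda N)=\tilde\lambda L^0.
\end{equation}
The range of $I-\tilde\lambda\Gamma$ is closed and has finite codimension. So \eqref{low} is solvable once we prove the following.

\begin{lemma}
The kernels $N^\sharp-\tilde\lambda N$, $N\in\mathcal M$, are dense in $\VV^\infty$.
\end{lemma}

\begin{proof}
We use Tataru's theorem~\cite{tataru}: an $H^1_{\rm loc}$ solution of a wave equation with smooth time-independent coefficients, which vanishes on one side of a smooth noncharacteristic hypersurface near a point, vanishes near that point.

Extend $\epsilon$ radially and $\lambda$ smoothly to a slightly larger disk. Let $d(x)=\int_{-\infty}^x\sqrt W$ be the distance to the center. Fix $y_0<0$, put $d_0=d(y_0)$, and let $\chi\in C_c^\infty(-\infty,y_0)$. Let $\chi_t=\cos(t\sqrt{A_\nu})\chi$, defined with the Dirichlet condition. By finite propagation speed, $\chi_t$ is supported in $d\le d_0+|t|$. For $|t|<d(0)-d_0$, Green's identity gives $\hat\chi_t(z)=\cos(t\sqrt z)\hat\chi(z)$.

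Over the larger disk, let $\Omega=\{(t,x,\theta):|t|<\min(d(x),d(0))-d_0\}$. For $\zeta\in C_c^\infty(\Omega)$, the kernel $N=\int\zeta(t,x,\theta)\chi_t(y)\,dt$, restricted to $x\le0$, belongs to $\mathcal M$, with
\[
N^\sharp=\int(\zeta_{tt}+A\zeta)\chi_t(y)\,dt.
\]
Suppose that $\Xi\in\VV^\infty$ annihilates every $N^\sharp-\tilde\lambda N$ in the bilinear pairing. Define $\xi=\int\Xi(x,\theta,y)\chi_t(y)W\,dy$ for $x\le0$, and $\xi=0$ for $x>0$. Then $\xi_{tt}+A\xi-\tilde\lambda\xi=0$ in $\Omega$. The function $\xi$ is smooth in $t$ with values in $L^2$, so it lies in $H^2_{\rm loc}(\Omega)$ by elliptic regularity.

If $\xi\not\equiv0$ in $\Omega$, then for small $\delta>0$ the function $d(x)-\sqrt{t^2+\delta^2}$ exceeds $d_0$ somewhere on the support of $\xi$. It then attains its maximum over that support at a point of $\Omega$. Its level sets are noncharacteristic, which contradicts Tataru's theorem. Thus $\xi=0$ in $\Omega$. Setting $t=0$ and varying $\chi$ and $y_0$ gives $\Xi=0$.
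\end{proof}

For radial $\lambda$, the same argument applies within the block $n=k$, with $\zeta$ proportional to $\ee^{\ii k\theta}$.

\begin{proof}[Proof of Proposition~\ref{prop-kernel}]
Let $L$ have the blocks $L_{nk}$, and let $G$ have the blocks $L_{nk}(0,\cdot)$. The finitely many columns $|k|<k_0$ contribute Hilbert--Schmidt operators to both, by \eqref{Gest}. For the other columns, \eqref{high} shows that each diagonal $n-k=j$ contributes an operator of norm at most $\alpha_j$, which is compact in the case of $L$. Since $\alpha\in\ell^1$, $L$ is compact and $G$ is bounded. The operator $L$ is Volterra because its blocks are, and \eqref{weak} holds mode by mode.
\end{proof}

\section{Nonexistence of the transformation}\label{sec-no}

\subsection{Trapped geodesics}

\begin{proof}[Proof of Theorem~\ref{th-radial}(b)]
Choose $x_1<x_2<0$ with $W(x_1)>W(x_2)$. Let $E_\nu$ be the first Dirichlet eigenvalue of $A_\nu$ on $(-\infty,x_2)$, and $f_\nu$ a normalized eigenfunction. Test functions concentrated near $x_1$ show that $E_\nu\le(1+o(1))\nu^2/W(x_1)$. Hence $\nu^2-E_\nu W$ is at least a fixed multiple of $\nu^2$ near $x_2$. By the usual Agmon estimate, $f_\nu\to0$ in $H^1$ on a fixed interval ending at $x_2$.

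Cutting off $f_\nu\ee^{\ii\nu\theta}$ in that interval gives compactly supported $u_\nu\in H^2$ with $\|u_\nu\|\to1$, $u_\nu\rightharpoonup0$ and $(A-E_\nu)u_\nu\to0$. Pair the identity $T(A-\lambda-E_\nu)u_\nu=(A+c-E_\nu)Tu_\nu$ with $u_\nu$. This gives $(\lambda+c)(Tu_\nu,u_\nu)\to0$. But $(Tu_\nu,u_\nu)\to1$, because $I-T$ is compact.
\end{proof}

\subsection{Conjugate points}

Assume \eqref{herglotz}, and let $\tau'(p_0)>0$ for some $p_0>0$. Constants may now depend on $p_0$. For a large integer $\nu$, set
\[
m=\lfloor\log^2\nu\rfloor,\qquad\mu=\nu+m,\qquad z=\nu^2(p_0^{-2}+\eta),\qquad|\eta|\le\delta,
\]
where $\eta=\eta_1+\ii\eta_2$ and $\delta>0$ is small and fixed. Let $I_\nu$ be the real diameter of this disk in the $z$-plane.

Write $s=S_1(0,\cdot)$, so that $S_n(0,z)=n\,s(z/n^2)$. By \eqref{riesz}, near $p_0^{-2}$ the function $s$ is a single layer potential with smooth density plus a harmonic function. It is thus smooth up to the real axis from each side. It is even in the imaginary direction, and its upper normal derivative at $p^{-2}$ is $p\,\tau(p)/4$. Taylor's formula in $\mu/\nu$ gives
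\[
\Phi(z)=mV(p_0^{-2}+\eta)+O(m^2/\nu),\qquad V(\zeta)=2\zeta\cdot\nabla s-s.
\]
The upper normal derivative of $V$ at $p^{-2}$ is $-p(p\tau)'/4+p\tau/4=-p^2\tau'(p)/4$. With $\beta=p_0^2\tau'(p_0)/32>0$, there are therefore real constants $V_0,V_1,C_0$ such that
\[
\big|V(p_0^{-2}+\eta)-V_0-V_1\eta_1+8\beta|\eta_2|\big|\le C_0|\eta|^2.
\]

Define the entire function
\[
P(z)=\exp\big(-m[V_0+V_1\eta+(C_0+1)\eta^2]\big)\left(\frac{\sin\beta m\eta}{\beta m\eta}\right)^4.
\]
The last factor is at most $\ee^{4\beta m|\eta_2|}$ in modulus. For $\delta\le2\beta/(C_0+1)$, it follows that
\begin{equation}\label{peak}
|P|\ee^{\Phi}\lesssim\ee^{-m|\eta|^2}.
\end{equation}
On $I_\nu$ we have $0\le P\ee^\Phi\lesssim(1+m|\eta|)^{-4}$, and $P\ee^\Phi\approx1$ for $\beta m|\eta|\le1$. Such an interior peak would be impossible for a subharmonic $\Phi$.

We also use the connection formula at a simple turning point~\cite[Chapters 11 and 13]{olver}. As $n\to\infty$,
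\begin{equation}\label{connection}
\begin{gathered}
\varphi_n(x,E)=c_n(E)(EW-n^2)^{-1/4}\big(\cos(\Psi_n-\pi/4)+o(1)\big),\\
\Psi_n=\int_{x_p}^x\sqrt{EW-n^2}\,dy,
\end{gathered}
\end{equation}
where $p=n/\sqrt E$ and $c_n>0$. The error is uniform for $(x,p)$ in compact subsets of $\{0<p^2<W(x)\}$. Comparing with Lemma~\ref{lem-wkb}, we find that on $I_\nu$, for $n=\nu,\mu$,
\[
c_n\approx\ee^{S_n(0,E)},\qquad\|\varphi_n(E)\|_H\approx\nu^{-1/2}\ee^{S_n(0,E)}.
\]

Let $e_n(E)=Z_n(E)/\|Z_n(E)\|$, and define a positive measure on $I_\nu$ by
\[
d\varpi=P(E)\sigma_\mu(E)\|\varphi_\nu(E)\|_H\|\varphi_\mu(E)\|_H\,dE.
\]
Its density is comparable to $P\ee^\Phi/\nu$. Hence, for $B\ge1$,
\begin{equation}\label{mass}
\varpi(I_\nu)\approx\nu/m,\qquad\varpi\{|\eta|>B/m\}\lesssim B^{-3}\varpi(I_\nu).
\end{equation}

The next lemma gives a constraint that every solvable kernel equation satisfies. The one after it gives a reaction coefficient that violates the constraint.

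\begin{lemma}\label{lem-obs}
If $N,F$ are bounded operators on $L^2$ with $(A-z)NZ_\nu(z)=FZ_\nu(z)$ for all $z$, then
\[
\Big|\int_{I_\nu}(Fe_\nu,e_\mu)\,d\varpi\Big|\lesssim\nu^5\ee^{-\delta^2m}(\|N\|+\|F\|).
\]
\end{lemma}

\begin{proof}
Normalize so that $\|N\|+\|F\|=1$. Let $\kappa(z)$ and $f(z)$ be the $\mu$-th Fourier coefficients of $NZ_\nu(z)$ and $FZ_\nu(z)$. They are entire, with norms $\lesssim\ee^{S_\nu(0,z)}$. For $|\eta|\le\delta$, the equation $\kappa''=Q_\mu\kappa-Wf$ on $(-1,0)$ gives $|\kappa(0)|+|\kappa'(0)|\lesssim\nu^2\ee^{S_\nu(0,z)}$.

We have $R^\pm f-\kappa=v^\pm\varphi_\mu$ for scalar functions $v^\pm$. The boundary condition of $R^+$ gives $v^+=(M\kappa(0)-\kappa'(0))/D$, and there is a similar formula for $v^-$. So $v^\pm$ are holomorphic in the two half-disks, continuous on their closures, and $|v^\pm|\lesssim\nu^3\ee^\Phi$. By \eqref{jump},
\[
\int_{I_\nu}(Fe_\nu,e_\mu)\,d\varpi=\frac1{2\pi\ii}\int_{I_\nu}P\,(v^+-v^-)\,dE.
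\]
Move the two integrals to the semicircles $|\eta|=\delta$, and apply \eqref{peak}.
\end{proof}

\begin{lemma}\label{lem-test}
There are $c_*>0$ and real $b_\nu\in C_c^\infty(\DD_R)$, with $|b_\nu|\le2$ and $\|b_\nu\|_{C^j}=O(m^j)$ for each $j$, such that for large $\nu$,
\[
\int_{I_\nu}(b_\nu e_\nu,e_\mu)\,d\varpi\ge c_*\varpi(I_\nu).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem-conj}, there is $x_*\in(x_{p_0},0)$ with $\partial_p\vartheta(x_*,p_0)=0$. We take $\delta$ small enough that \eqref{connection} applies near $x_*$ for all $E\in I_\nu$. For a fixed nonzero cutoff $0\le\chi\le1$ supported near $x_*$, put
\[
b_\nu=2\chi(x)\cos\big(m\vartheta(x,p_0)\big)\cos m\theta.
\]
Let $p=\nu/\sqrt E$. Since $\partial_n\Psi_n=-\vartheta(x,n/\sqrt E)$, we have $\Psi_\nu-\Psi_\mu=m\vartheta(x,p)+O(m^2/\nu)$. In the product $\varphi_\nu\varphi_\mu$, the term with phase $\Psi_\nu+\Psi_\mu$ is negligible after an integration by parts. Thus, uniformly on $I_\nu$,
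\[
(b_\nu e_\nu,e_\mu)=\int\chi\,\mathcal A\cos\big(m\vartheta(x,p_0)\big)\cos\big(m\vartheta(x,p)\big)dx+o(1),
\]
where $\mathcal A$ is positive and $\mathcal A\approx1$, with constants independent of $\chi$. In particular, the integral is at least $-C_1\int\chi$.

For $|\eta|\le B/m$ and $x$ in the support of $\chi$,
\[
m|\vartheta(x,p)-\vartheta(x,p_0)|\lesssim B|\partial_p\vartheta(x,p_0)|+B^2/m.
\]
Given $B$, this is as small as we wish if $\chi$ is supported close enough to $x_*$ and $\nu$ is large. Also $\int\chi\cos^2(m\vartheta(x,p_0))\,dx\to\frac12\int\chi$, because $\partial_x\vartheta>0$. So for these $\eta$ the integral is at least $c_1\int\chi$, with $c_1>0$ independent of $B$ and $\chi$. By \eqref{mass}, it suffices to choose first $B$ large and then $\chi$.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{th-main}]
Suppose that (ii) fails, so that $p_0$ exists. Let $\mathcal G$ be the set of $\lambda$ that admit a backstepping transformation for some $c$. Composing with Theorem~\ref{th-radial}(a), we may always take $c=0$.

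Let $(L_j)$ be a norm-dense sequence of compact operators. Let $\mathcal F_j$ be the set of $\lambda$ for which there is a bounded operator $Y$ with
\[
\|Y-I-L_j\|\le c_*/4,\qquad(A-\lambda-z)YZ_k(z)=0\quad\text{for all }k,z.
\]
Each $\mathcal F_j$ is closed, since closed balls of operators are compact in the weak operator topology. Taking $Y=T^{-1}$ shows that $\mathcal G\subset\bigcup_j\mathcal F_j$.

If $\mathcal G$ is not meagre, some $\mathcal G\cap\mathcal F_j$ is dense in a nonempty open set. Then $\mathcal F_j$ has an interior point $\lambda^0\in\mathcal G$, with transformation $T_0$. Since $b_\nu/\nu\to0$ in $C^\infty$, we have $\lambda^0+b_\nu/\nu\in\mathcal F_j$ for large $\nu$. Let $Y_\nu$ be a corresponding operator. By \eqref{intertwine},
\[
(A-z)T_0Y_\nu Z_\nu(z)=\nu^{-1}T_0b_\nu Y_\nu Z_\nu(z).
\]
The $Y_\nu$ are uniformly bounded, so Lemma~\ref{lem-obs} gives
\begin{equation}\label{contra}
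\int_{I_\nu}(b_\nu Y_\nu e_\nu,T_0^*e_\mu)\,d\varpi=O(\nu^6\ee^{-\delta^2m})\to0.
\end{equation}

On the other hand, the norm of a compact operator on the $n$-th angular mode tends to zero. Hence, uniformly in $E$,
\[
\|Y_\nu e_\nu-e_\nu\|\le c_*/4+o(1),\qquad\|T_0^*e_\mu-e_\mu\|=o(1).
\]
By Lemma~\ref{lem-test}, the integral in \eqref{contra} has modulus at least $(c_*/2-o(1))\varpi(I_\nu)$, which tends to infinity by \eqref{mass}. This contradiction shows that $\mathcal G$ is meagre. By Baire's theorem, (iii) fails.
\end{proof}

\section{Conclusion}\label{sec-conc}

For smooth radial diffusivities satisfying the Herglotz condition, we have determined when backstepping on a fully actuated disk removes an arbitrary smooth reaction coefficient. The criterion is the absence of conjugate points, and it can be checked on the single integral \eqref{tau}. The obstruction comes from the coupling of different angular modes, so it does not appear under revolution symmetry.

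Several cases are not covered. We have not treated diffusivities for which $(r^2/\epsilon)'$ is nonnegative but vanishes somewhere in $(0,R]$. The nonexistence results concern transformations of the form identity plus compact onto the target \eqref{target}, and do not exclude nonlocal targets. Finally, condition (i) of Theorem~\ref{th-main} makes sense for balls of any dimension and for diffusivities without symmetry, but the proofs given here use the Fourier decomposition on the disk.

\end{document}
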